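# The Minimax Exponent of Adaptive Tracking for Stable Hammerstein Systems With Nonparametric Nonlinearity

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $m$-input, $m$-output Hammerstein system with both blocks unknown is required to follow a bounded deterministic reference, announced $O(\log^2 k)$ steps ahead at time $k$. The linear block is exponentially stable with no zeros on the unit circle, and the observation noise is sub-Gaussian and may be colored. The nonlinearity $f$ is continuous and satisfies a boundary (degree) condition that makes the reference reachable. It need not be monotone or invertible. We prove that: 1) one controller drives the average squared tracking error to zero with probability one for all such systems; 2) if $f$ is $\alpha$-Hölder and the ideal internal signal ranges over a set of dimension $q$, then the squared error accumulated in $n$ steps can be kept of order $n^{\kappa/(\kappa+2)}$, up to logarithmic factors, where $\kappa=(m-1)/\alpha+\min\{q/m,1/\alpha\}$ and $\alpha$ has to be known only if $\alpha>1$; 3) no controller has a smaller worst-case exponent. For a single output and general references, the exponent is $1/3$ for every $\alpha\le1$.**

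***Index Terms*—Adaptive tracking, Brouwer degree, Hammerstein system, minimax rate, nonparametric nonlinearity, pathwise optimality.**

## I. Introduction

We study the Hammerstein system

$$v_k=f(u_k),\qquad y_{k+1}=\sum_{j=0}^{\infty}D_jv_{k-j},\qquad z_k=y_k+\xi_k. \tag{1}$$

The input $u_k$ lies in $U=[0,1]^m$, the internal signal $v_k\in\mathbb R^m$ is not measured, and $z_k\in\mathbb R^m$ is the observation. We put $v_k=0$ for $k\le0$. Neither $f$ nor $\{D_j\}$ is known. Given a reference $\{y_k^*\}$, a controller chooses $u_k$ from $z_1,\dots,z_k$ and is judged by

$$R_n=\sum_{k=1}^n\|y_{k+1}-y^*_{k+1}\|^2. \tag{2}$$

Chen [4] showed that a scalar system of this kind, with a finite impulse response, can be identified recursively and with probability one when $f$ has no prescribed structure. He proposed multidimensional systems, more general linear blocks, and correlated noise for further study.

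A main reason for estimating $f$ is to invert it in a control loop. In [4], each input level $u$ has its own recursion, which learns $f(u)$. This suggests exchanging the roles of input and output, and learning for each demanded level $v$ just one input that produces it. The question is then how much of the system has to be identified in order to control it, and what that costs in (2).

For linear systems, the self-tuning regulator has logarithmic excess cost [8]. For Hammerstein systems, stochastic approximation gives an asymptotically optimal regulator for a constant set point [5], and optimal tracking is obtained in [21] for a finitely parameterized nonlinearity. The controllers of [19] use information on the monotonicity of $f$. The recent theory [14] covers general nonlinear plants, but with a finite-dimensional parameter and a known inverse for each model. Scalar root-seeking with a single crossing is treated in [12] and [20]. We know of no minimax result for (2) when $f$ is nonparametric and the reference moves.

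This paper determines the minimax exponent under conditions A1)–A4) of Section II. Let $f$ be $\alpha$-Hölder, and let the internal signal that would produce $\{y_k^*\}$ range over a set of dimension $q\in[0,m]$. Up to logarithmic factors, the best worst-case order of $\mathbb ER_n$ is

$$n^{\kappa/(\kappa+2)},\qquad \kappa=\frac{m-1}{\alpha}+\min\Big\{\frac qm,\frac1\alpha\Big\}. \tag{3}$$

The same order is attained along almost every path.

The minimax mean square error for estimating $f$ is $n^{-2/(m/\alpha+2)}$ [17], even with sequentially designed inputs [3]. The average tracking error $n^{-2/(\kappa+2)}$ is smaller by a power of $n$ exactly when $\alpha q<m$. The contrast is sharpest for $m=q=1$ and $\alpha\le1$. As $\alpha\downarrow0$, identification becomes arbitrarily slow, while the average tracking error stays at $n^{-2/3}$. Moreover, ignorance of $\alpha\in(0,1]$ does not change the exponent. In nonparametric contextual bandits [16], such adaptation to smoothness is in general impossible [9].

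Several ingredients are borrowed. Bisection guided by the degree is classical [11]. The term $(m-1)/\alpha$ reflects the known cost of finding one Brouwer fixed point from exact evaluations [6], [7], [10]. Our lower bound uses the hidden paths of [7], [10] and an exchange argument in the spirit of [1]. We also use determinant estimates for least squares [13], a self-normalized inequality [2], and the interleaving of learners to handle delay [18]. What has to be added is the following.

- The searches for a continuum of targets can share their work, and only to the extent expressed by the term $q/m$.
- The searches can be carried out while tracking, at a polylogarithmic cost per explored cell.
- The unknown dynamics can be removed at the same cost, although they couple all the cells.

Section II gives the conditions and the controllers. Sections III and IV prove the upper and lower bounds. Section V contains examples, and Section VI concludes.

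## II. Control Algorithms

Let $L\ge1$ be a constant, unknown to the controller. We write $\deg(g,Q)$ for the Brouwer degree at $0$ of a continuous map $g$ on a cube $Q$.

**A1)** $\|D_j\|\le Le^{-j/L}$. The matrix $D(z)=\sum_jD_jz^j$ is invertible on $|z|=1$, with $\|D(z)^{-1}\|\le L$, and $D(1)=I$.

The equality $D(1)=I$ is only a normalization, since $D(1)$ can be absorbed into $f$. Unknown order, unknown delay, and nonminimum phase zeros are all allowed. As $D$ is analytic and invertible on an annulus around the unit circle, the coefficients of $H(z)=D(z)^{-1}=\sum_{j\in\mathbb Z}H_jz^j$ decay exponentially in $|j|$, with constants depending only on $L$.

**A2)** $\xi_k=\sum_{j\ge0}\Psi_jw_{k-j}$ with $\|\Psi_j\|\le Le^{-j/L}$. The sequence $\{w_k\}_{k\in\mathbb Z}$ is adapted to $\{\mathcal F_k\}$, and $\mathbb E[e^{a^Tw_k}\mid\mathcal F_{k-1}]\le e^{L\|a\|^2/2}$ for all $a$.

For a bounded reference $\{y_k^*\}_{k\in\mathbb Z}$, the *ideal internal signal* is $v_k^*=\sum_jH_jy^*_{k+1-j}$.

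**A3)** The reference is deterministic, $f$ is continuous, and both are bounded by $L$. For every $k\ge1$,

$$\operatorname{dist}\big(v_k^*,f(\partial U)\big)\ge1/L,\qquad \deg(f-v_k^*,U)\ne0.$$

*Remark 1:* The last two requirements involve only the boundary values of $f$. For $m=1$ they say that $v_k^*$ stays between $f(0)$ and $f(1)$, with a margin. For any $m$ they hold if, for each $i$, the $i$th component of $f-v_k^*$ is at most $-1/L$ on one of the two faces normal to the $i$th axis and at least $1/L$ on the other. The controller need not know the degree or its sign.

The next condition is used only for rates.

**A4)** The partial derivatives of $f$ up to order $\lceil\alpha\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. For every $t\in(0,1]$, the set $\{v_k^*:k\ge1\}$ is covered by at most $Lt^{-q}$ balls of radius $t$.

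For $q=m$, the covering condition holds automatically after $L$ is enlarged.

Put $g_k(u)=f(u)-v_k^*$ and $e_k=v_k-v_k^*$. The sequence $\{e_k\}$ is bounded, and $y_{k+1}-y_{k+1}^*=\sum_jD_je_{k-j}$. Young's inequality gives

$$R_n\le C\Big(1+\sum_{k=1}^n\|e_k\|^2\Big). \tag{4}$$

We call the sum of $\|e_k\|^2$ over a set of times its *cost*.

Set $u_1=0$ and divide the remaining time into *stages* $n\le k<2n$, where $n=2^\nu$ and $\nu\ge1$. In such a stage let $\tau=\nu^2$. At time $k$ the reference is assumed known up to time $k+1+\tau$.

A stage consists of consecutive *runs*, which share no data. A run has an integer budget $P\ge1$, two integer levels $0\le J_0\le J\le\tau$, and a polynomial degree $\ell$. Put

$$\delta^2=P/n,\qquad \varepsilon^2=\tau^{13}P/n. \tag{5}$$

A run is defined by the following four rules.

*1) Probing.* Let $\Gamma$ be a regular grid in $U$ with $\lfloor\tau^{1/m}\rfloor^m$ points. For each $a\in\Gamma$, repeat the following experiment $\tau^{10}P$ times: apply $0$ for $\tau$ steps, then $a$ for one step, say at time $k_0$, and then $0$ for $\tau-1$ steps. For $0\le j<\tau$, let $Y_j$ be the matrix whose column $a$ is the average of $z_{k_0+1+j}-z_{k_0}$ over these repetitions. Define

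$$\hat F=\sum_{j<\tau}Y_j,\qquad \hat D(z)=\sum_{j<\tau}Y_j\hat F^T(\hat F\hat F^T)^{-1}z^j.$$

Let $\hat H$ be the Fourier series of $\hat D^{-1}$ on the unit circle, truncated to $|j|\le\tau$. If an inverse does not exist, set $\hat H=0$. Apply $0$ for $3\tau$ more steps. The rest of the run is its *tracking phase*.

*2) Regression.* The *nodes* are the points of $U\cap2^{-J}\mathbb Z^m$. Nodes with the same value of $\lfloor2^{J_0}u\rfloor$ form a *cell*. Let $\varphi(u)$ be the vector of monomials of degree at most $\ell$ in $2^{J_0}u-\lfloor2^{J_0}u\rfloor$, divided by a fixed constant so that $\|\varphi\|\le1$. Let $x_k=(y^*_{k+1-j})_{|j|\le\tau}$.

The regressor $\psi_k(u)$ has one block for each cell, followed by the block $x_k$. The block of the cell containing $u$ is $\varphi(u)$, and the other cell blocks are zero. Write $\psi_k=\psi_k(u_k)$. The response is the filtered error

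$$\zeta_k=\sum_{|j|\le\tau}\hat H_j(z_{k+1-j}-y^*_{k+1-j}).$$

Each residue class of times modulo $4\tau$ has its own least squares estimate. At time $k$, with $l$ ranging over the earlier times of the tracking phase in the class of $k$, set

$$\Phi=I+\sum_l\psi_l\psi_l^T,\qquad \hat g_k(u)=\sum_l\zeta_l\psi_l^T\Phi^{-1}\psi_k(u). \tag{6}$$

These sums are available at time $k$ and are updated recursively.

For a node $u$ in cell $c$, let $V_c$ be the corresponding diagonal block of $\Phi$, and let $t_c$ be the number of times $l$ in (6) with $u_l\in c$. Define

$$p=\varphi(u)^TV_c^{-1}\varphi(u),\qquad r=\psi_k(u)^T\Phi^{-1}\psi_k(u)-p,$$

$$\beta_k(u)^2=\tau^9\big[(1+\delta^2t_c)\,p+Pr\big]. \tag{7}$$

It will be seen that $r\ge0$. The node $u$ is *admissible* if $\|\hat g_k(u)\|\le\beta_k(u)+3\varepsilon$.

*3) Search.* Extend $\hat g_k$ piecewise linearly over the standard triangulation of the grid of nodes. Start from $Q_0=U$. For $j=0,\dots,J-1$, inspect the nodes on the boundaries of the $2^m$ dyadic children of $Q_j$.

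- If one of them is admissible, select the first such node in a fixed order and end the search.
- Otherwise, let $Q_{j+1}$ be the first child for which $\deg(\hat g_k,Q_{j+1})$ is defined and nonzero.

The search *fails* if there is no such child, or if it reaches $Q_J$.

*4) Stopping.* If the search fails, or if the selected node would raise the number of cells used in this tracking phase above $P$, apply $u_k=0$ and stop the run. Otherwise, apply the selected node as $u_k$.

When a run stops, the next one begins. The end of a stage interrupts the current run. It remains to list the runs of a stage.

**Controller I.** For $P=1,2,4,\dots$ in turn, make the runs with $J=1,\dots,\tau$, always taking $J_0=J$ and $\ell=0$. This controller uses only the dimension $m$.

**Controller II** (for known $\alpha>1$). For each $P=1,2,4,\dots$, make one run with $\ell=\lceil\alpha\rceil-1$, $J=\nu$, and $J_0=\min\{\nu,j(P)\}$, where

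$$j(P)=\min\{j\ge0:\ 2^{-j\alpha}\le\delta/\tau\}. \tag{8}$$

*Remark 2:* The growing budget plays the role of the expanding truncation bounds in [4]: a restart replaces prior knowledge. In (7), the large factor $P$ multiplies only $r$, which is governed by the low-dimensional block $x_k$. The usual confidence ellipsoid would multiply $p$ by $P$ as well, and the cost bound below would then be of order $P^2$.

## III. Pathwise Optimality and Rate of Tracking

**Theorem 1:** Under A1)–A3), Controller I gives $R_n/n\to0$ a.s.

**Theorem 2:** Let A1)–A4) hold, and let $\kappa$ be given by (3). Use Controller I if $\alpha\le1$ and Controller II if $\alpha>1$. Then

$$R_n=O\big(n^{\kappa/(\kappa+2)}\log^{31}n\big)\quad\text{a.s.},$$

and $\mathbb ER_n\le Cn^{\kappa/(\kappa+2)}\log^{31}n$ for all $n\ge2$, where $C$ depends only on $m,\alpha,q,L$.

In the proofs, $C$ denotes constants depending only on $m$ and $L$, and also on $\alpha,q$ when A4) is assumed. The threshold implicit in "for large $n$" may in addition depend on the modulus of continuity of $f$, so it is uniform under A4). A quantity is *negligible* if it is at most $Ce^{-\tau/C}$, which is eventually below every power of $1/n$. For a matrix series $A$, put $\|A\|_1=\sum_j\|A_j\|$. For $M>0$, put $\|s\|_M^2=s^TMs$.

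We use the following known result.

**Self-Normalized Inequality** [2, Th. 1]: Let $\psi_t$ be $\mathcal G_{t-1}$-measurable vectors, and let $\eta_t$ be $\mathcal G_t$-measurable scalars with $\mathbb E[e^{\lambda\eta_t}\mid\mathcal G_{t-1}]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$. Put $\Phi_t=I+\sum_{i\le t}\psi_i\psi_i^T$. For any $x>0$, with probability at least $1-e^{-x}$,

$$\Big\|\sum_{i\le t}\psi_i\eta_i\Big\|^2_{\Phi_t^{-1}}\le\sigma^2(\log\det\Phi_t+2x)\quad\text{for all }t.$$

The first lemma collects all the probabilistic estimates. Define

$$\Delta=\hat HD-I,\qquad \eta_k=\sum_{|j|\le\tau}\hat H_j\sum_{i=0}^{\tau}\Psi_iw_{k+1-j-i}.$$

**Lemma 1:** Assume A1)–A3). For large $n$ there is an event $\Omega_n$, of probability at least $1-n^{-2}$, on which every run of the stage that completes its probing has the following properties. First,

$$\|\hat H-H\|_1+\|\Delta\|_1\le C\tau^{-3}P^{-1/2}. \tag{9}$$

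Second, throughout the tracking phase,

$$\Big\|\zeta_k-e_k-\eta_k-\sum_{j=-\tau}^{2\tau}\Delta_je_{k-j}\Big\|\le C/n. \tag{10}$$

Third, for every sum of the form (6), every cell $c$, and every component $\eta^i$ of $\eta$,

$$\Big\|\sum_{l:\,u_l\in c}\varphi(u_l)\eta_l^i\Big\|^2_{V_c^{-1}}\le C\tau^2,\qquad \Big\|\sum_l\psi_l\eta_l^i\Big\|^2_{\Phi^{-1}}\le C\tau^2P. \tag{11}$$

*Proof:* Probing can be completed only if $P\le n$. There are therefore only polynomially many possible starting times and parameter values, and we take a union bound over all of them.

An average of $\xi$ over $t$ distinct deterministic times is a linear form in $\{w_k\}$ whose coefficients have squared norms summing to at most $C/t$. By A2), its norm exceeds $(\tau/t)^{1/2}$ with negligible probability. Let $F$ have columns $f(a)-f(0)$, $a\in\Gamma$. The noise-free part of $Y_j$ differs negligibly from $D_jF$. Since $|\Gamma|\le\tau$, outside an event of negligible probability we have

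$$\|Y_j-D_jF\|\le C\tau^{-4}P^{-1/2},\qquad \|\hat F-F\|\le C\tau^{-3}P^{-1/2}.$$

The second bound uses $D(1)=I$.

By A3) and homotopy invariance of the degree, $f(U)$ contains a ball of radius $1/L$. The mesh of $\Gamma$ tends to zero, so $FF^T\ge(2L)^{-2}I$ for large $n$. Thus $\hat F^+=\hat F^T(\hat F\hat F^T)^{-1}$ is bounded. The identity

$$\hat D_j-D_j=(Y_j-D_j\hat F)\hat F^+,\qquad j<\tau,$$

then gives $\|\hat D-D\|_1\le C\tau^{-3}P^{-1/2}$. A Neumann series in the norm $\|\cdot\|_1$ gives the same bound for $\hat D^{-1}-H$. The tail of $H$ beyond $\tau$ is negligible and $\Delta=(\hat H-H)D$, so (9) follows.

Next, $\zeta_k=\sum_j(\hat HD)_je_{k-j}+\sum_j\hat H_j\xi_{k+1-j}$. The coefficients $\Delta_j$ vanish for $j<-\tau$, and their norms have negligible sum over $j>2\tau$. By Markov's inequality, $\|\sum_{i>\tau}\Psi_iw_{k-i}\|\le1/n$ for all $1\le k\le3n$, except with negligible probability. This proves (10).

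The vector $\eta_k$ involves only $w_l$ with $k-2\tau<l\le k+1+\tau$. On the other hand, $\hat H$, the regressor $\psi_k$, and the event that the run is active at time $k$ are $\mathcal F_{k-2\tau}$-measurable. Fix a starting time and parameter values. Set the regressors to zero unless that run occurs, is active, and has $\|\hat H-H\|_1\le1$.

Along each residue class, the self-normalized inequality now applies with $\sigma^2=C$. Use it with $x=\tau^2$ for the whole regressor and for each of the at most $(2^\tau+1)^m$ cell blocks. The total exceptional probability is negligible. At most $P$ cells are used, so

$$\log\det V_c\le C\log n,\qquad \log\det\Phi\le C(P+\tau)\log n.$$

This gives (11). ∎

We say that a run *fits* if for every cell $c$ there is a matrix $A_c$ with

$$\|A_c\|\le C,\qquad \|f(u)-A_c\varphi(u)\|\le\delta\quad\text{for all nodes }u\in c. \tag{12}$$

Every run of Controller I fits, because its cells are single nodes. Under A4), every run of Controller II fits for large $n$. Indeed, $\delta\ge n^{-1/2}$ and $\alpha>1$ give $j(P)\le\nu$, and Taylor's formula leaves an error of at most $C2^{-J_0\alpha}\le\delta$.

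**Lemma 2:** Assume A1)–A3), and let $n$ be large. On $\Omega_n$, at every search of a run that fits,

$$\|\hat g_k(u)-g_k(u)\|\le\beta_k(u)+\varepsilon\quad\text{for all nodes }u. \tag{13}$$

If the run lasts $T$ steps, its cost is at most $C(\tau^{12}P+\varepsilon^2T)$.

*Proof:* Separate the cell blocks from the last block by writing

$$\Phi=\begin{pmatrix}V&S\\S^T&\Xi\end{pmatrix},\qquad V=\operatorname{diag}(V_c),\qquad W=\Xi-S^TV^{-1}S.$$

Since $\Phi\ge I$, we have $I\le W\le\Xi$. For a vector $s=(s_V,s_x)$, put $\tilde s=s_x-S^TV^{-1}s_V$. For $\psi=\psi_k(u)$ with $u\in c$, block inversion gives

$$\psi^T\Phi^{-1}s=\varphi(u)^TV_c^{-1}s_c+\tilde\psi^TW^{-1}\tilde s,\qquad \|\tilde s\|_{W^{-1}}\le\|s\|_{\Phi^{-1}}. \tag{14}$$

In particular, $r=\|\tilde\psi\|_{W^{-1}}^2\ge0$.

*Step 1: the sum of the widths.* Consider one residue class. Adding the regressor $\psi_k$ multiplies $\det\Phi$ by $1+p+r$ and $\det V_c$ by $1+p$, where $p\le1$. It therefore multiplies $\det W$ by at least $1+r/2$. Summing over the visits to one cell, and then over all times of the class, gives

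$$\sum_{u_k\in c}p\le C\log n,\qquad \sum_k\min\{1,r\}\le C\log\det\Xi\le C\tau\log n,$$

with $\Xi$ taken at its final value. At most $P$ cells are used and $\delta^2n=P$, so $\sum_k(1+\delta^2t_c)p\le CP\log n$. Adding over the $4\tau$ classes, we obtain for large $n$

$$\sum_k\min\{1,\beta_k(u_k)^2\}\le C\tau^{11}P\log n\le\tau^{12}P. \tag{15}$$

When (13) holds, an admissible input satisfies $\|e_k\|\le2\beta_k(u_k)+4\varepsilon$. Also, $\|e_k\|\le C$ always. Hence, if (13) holds during the first $T$ steps of the tracking phase, their cost is at most

$$C(\tau^{12}P+\varepsilon^2T)\le C\tau^{13}P. \tag{16}$$

*Step 2: induction on time.* Suppose that (13) holds at all times of the tracking phase before $k$. Put $b_l=\zeta_l-e_l-\eta_l$. The times $l$ in (6) satisfy $l\le k-4\tau$. For these times, the convolution in (10) involves only errors from before time $k$, and at most $2\tau$ of those precede the tracking phase. By (9), (10), (16), and Young's inequality,

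$$\sum_l\|b_l\|^2\le C\tau^{-6}P^{-1}(\tau^{13}P+\tau)+C/n\le\tau^8. \tag{17}$$

Fix one output component and omit its index. Up to a negligible error, $v_l^*$ is a linear function of $x_l$ with a bounded coefficient vector. By (12), there is a vector $\theta$, each of whose blocks has norm at most $C$, such that

$$|g_l(u)-\theta^T\psi_l(u)|\le2\delta\quad\text{for all }l\text{ and all nodes }u.$$

Thus $\zeta_l=\theta^T\psi_l+\eta_l+b_l+d_l$ with $|d_l|\le2\delta$, and

$$\hat g_k(u)-\theta^T\psi_k(u)=\psi_k(u)^T\Phi^{-1}s,\qquad s=\sum_l\psi_l(\eta_l+b_l+d_l)-\theta.$$

For any real numbers $a_l$ we have $\|\sum_l\psi_la_l\|_{\Phi^{-1}}^2\le\sum_la_l^2$, and the same holds within a cell. Therefore (11) and (17) give

$$\|s_c\|^2_{V_c^{-1}}\le C(\tau^8+\delta^2t_c).$$

The blocks of $\theta$ belonging to unused cells do not affect $\tilde s$, because the corresponding rows of $S$ vanish. We may replace them by zero when bounding $\tilde s$. The remaining part of $\theta$ has squared norm at most $CP$. By (11), (14), (17), and $\delta^2n=P$,

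$$\|\tilde s\|^2_{W^{-1}}\le C\tau^8P.$$

Applying the Cauchy–Schwarz inequality to the two terms in (14), and collecting the $m$ components, gives

$$\|\hat g_k(u)-g_k(u)\|\le C\delta+C\big[(\tau^8+\delta^2t_c)p+\tau^8Pr\big]^{1/2}.$$

For large $n$ this implies (13) at time $k$, which completes the induction. Probing takes at most $2\tau^{12}P+3\tau$ steps, so the cost bound follows from (16). ∎

Lemma 2 bounds the cost of a run whether or not its grid and budget are adequate. The next lemma says when they are.

**Lemma 3:** In the setting of Lemma 2, suppose that $f$ oscillates by at most $\varepsilon$ on every closed dyadic cube of side $2^{-J}$. Let $K$ balls of radius $\varepsilon$ cover $\{v_k^*:k\ge1\}$, and put $N=2^{J_0}$. There is a constant $C_0=C_0(m)$ such that the run does not stop if

$$P\ge C_0(J_0+1)N^{m-1}\min\{K^{1/m},N\}. \tag{18}$$

*Proof:* Consider the search at time $k$, and let $\bar v$ be any point with $\|\bar v-v_k^*\|\le\varepsilon$. Let $a$ be a node that is not admissible, and let $x$ lie in a dyadic cube of side $2^{-J}$ with vertex $a$. By (13),

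$$\|\hat g_k(a)-(f(x)-\bar v)\|\le\beta_k(a)+3\varepsilon<\|\hat g_k(a)\|.$$

Consequently,

$$\hat g_k(a)^T(f(x)-\bar v)>0. \tag{19}$$

Suppose that the boundary of a dyadic cube $Q$, of side at least $2^{-J}$, has no admissible node. Taking convex combinations in (19) shows that $\hat g_k^T(f-\bar v)>0$ on $\partial Q$. The linear homotopy then gives

$$\deg(\hat g_k,Q)=\deg(f-\bar v,Q). \tag{20}$$

First take $\bar v=v_k^*$. By A3) and additivity of the degree, a child of nonzero degree exists whenever the search needs one. If the search reached $Q_J$, then $g_k$ would have a zero in $Q_J$, contrary to (19). So the search does not fail.

Now take for $\bar v$ the center of a covering ball that contains $v_k^*$. By (20), $Q_{j+1}$ is the first child of $Q_j$ on which $f-\bar v$ has nonzero degree. Thus the data determine where the search ends, but the chain of cubes that it follows is determined by $f$ and $\bar v$ alone. During the whole run, at most $\min\{2^{jm},K\}$ different cubes occur as $Q_j$.

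For $j<J_0$, the boundaries of the children of $Q_j$ meet at most $C(N2^{-j})^{m-1}$ cells. All nodes inspected at levels $j\ge J_0$ lie in $Q_{J_0}$, which meets at most $2^m$ cells. The number of cells that can ever be selected is therefore at most

$$CN^{m-1}\sum_{j=0}^{J_0}2^{-j(m-1)}\min\{2^{jm},K\}.$$

Each summand is at most $2^j\le N$. It is also at most $K^{1/m}$, because $\min\{2^{jm},K\}\le2^{j(m-1)}K^{1/m}$. Under (18) the budget is never exceeded. ∎

*Proof of Theorem 1:* By the Borel–Cantelli lemma, almost surely $\Omega_n$ occurs in all but finitely many stages.

Suppose that some scheduled run with budget $P_*$ satisfies the hypotheses of Lemma 3. On $\Omega_n$, no run with a larger budget is started. There are at most $\tau$ runs for each budget, and their durations add up to at most $n$. By Lemma 2 and (5),

$$\text{cost of the stage}\le C\tau^{13}P_*. \tag{21}$$

Fix $\varepsilon_0>0$, and choose $J\ge1$ so that $f$ oscillates by at most $\varepsilon_0$ on cubes of side $2^{-J}$. Let $P_*$ be the least power of two with $\tau^{13}P_*\ge\varepsilon_0^2n$. Then $P_*\to\infty$, whereas the right-hand side of (18) is at most $C_0(J+1)2^{Jm}$. Hence (21) applies for large $n$ and bounds the cost of the stage by $C\varepsilon_0^2n$.

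Summing over the stages and using (4) gives $\limsup R_n/n\le C\varepsilon_0^2$ a.s. Since $C$ does not depend on $\varepsilon_0$, the theorem follows. ∎

*Proof of Theorem 2:* In the stage starting at $n$, put $t=n^{-1/(\kappa+2)}$. Let $P_*$ be the least power of two with $P_*\ge\tau^2t^{-\kappa}=\tau^2nt^2$. For this budget, $t\le\delta/\tau\le\sqrt2\,t$.

For large $n$, the controller in use schedules a run with budget $P_*$ and $J_0=j(P_*)$. On cubes of side $2^{-J}$, the oscillation of $f$ is at most $C\delta/\tau$ if $\alpha\le1$, and at most $C/n$ if $\alpha>1$. In both cases it is at most $\varepsilon$.

Moreover, $N\le2t^{-1/\alpha}$, and we may take $K\le Lt^{-q}$. The right-hand side of (18) is then at most $C\tau t^{-\kappa}\le P_*$. The argument for (21) applies to both controllers, so on $\Omega_n$ the stage costs at most $C\tau^{15}n^{\kappa/(\kappa+2)}$.

Summing over the $O(\log n)$ stages up to time $n$ and using (4) gives the pathwise bound. Outside $\Omega_n$ a stage costs at most $Cn$, which contributes at most $C/n$ to the expectation. The bound on $\mathbb ER_n$ follows. ∎

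## IV. Lower Bound for All Controllers

The exponent in Theorem 2 cannot be lowered, even if the linear block and the noise law are known.

**Theorem 3:** Let $m\ge1$, $\alpha>0$, and $q\in[0,m]$. Let $D(z)=I$, and let $\{\xi_k\}$ be independent standard Gaussian vectors. There are constants $L,c_0>0$, depending only on $m,\alpha,q$, with the following property. For every large $n$ there is a periodic reference such that, for every possibly randomized controller, some $f$ satisfying A3) and A4) gives

$$\mathbb ER_n\ge c_0\,n^{\kappa/(\kappa+2)}(\log n)^{-m-3}.$$

The controller may know the entire reference and all the constants.

We first construct maps whose zeros can be moved by changing them on a set that is hard to locate.

**Lemma 4:** For every large integer $a$, there are finitely many smooth maps $h_\omega:\mathbb R^m\to\mathbb R^m$, random indices $\omega,\omega'$, and finitely valued random closed sets $E,E'\subset[-5,5]^m$ with the following properties.

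i) $h_\omega(x)=x$ for $\|x\|_\infty\ge5$, and $\|h_\omega\|_\infty\le7$ on $[-6,6]^m$. The derivatives of order $j\ge1$ are bounded by $C_j(a\log a)^j$.

ii) $(\omega,\omega',E,E')$ and $(\omega',\omega,E',E)$ have the same law.

iii) For every $x$, $\ \mathbb P(x\in E\mid\omega)\le\rho:=Ca^{1-m}\log a$.

iv) With probability at least $1/2$, the maps $h_\omega$ and $h_{\omega'}$ agree outside $E\cup E'$, and the sets $Z_\omega=\{x:\|h_\omega(x)\|<1/2\}$ and $Z_{\omega'}$ are disjoint.

*Proof:* For $m=1$, take two smooth increasing maps, equal to $x-1$ and $x+1$ respectively on $[-2,2]$ and to $x$ for $|x|\ge5$. Let $\omega,\omega'$ list them in random order, and let $E=E'=[-5,5]$. From now on assume $m\ge2$.

*Step 1: a random walk.* Divide $[0,1]^m$ into $a^m$ equal *boxes*, and put $M=a^{m-1}$. Let $X_0$ be the box at the origin, and let $\omega=(X_1,\dots,X_M)$ consist of independent uniform boxes. For $0\le i<M$, *leg* $i$ is the path of boxes from $X_i$ to $X_{i+1}$ that corrects the coordinates one after another.

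A leg with $i\ge1$ contains a given box with probability at most $m/M$, and legs of equal parity are independent. Hence at least $t$ such legs of a given parity contain the box with probability at most $m^t/t!$. Take $t=\lceil\log a\rceil$ and $B=2t$. Call $\omega$ *regular* if every box lies on at most $B$ legs. Since $a^mm^t/t!\to0$, the probability of being regular tends to one. For irregular $\omega$, let $h_\omega$ be the identity.

Let $\omega$ be regular, and regard the walk as entering $X_0$ through its face in $\{x_m=0\}$. The *flux* through a face is the signed number of crossings, and is at most $B$ in absolute value. The net inflow is one for $X_M$ and zero for every other box.

*Step 2: bounded fluxes.* Divide each box into $B^m$ small cubes of side $1/s$, where $s=aB$. On a face with flux $\mu$, assign flux $\operatorname{sign}\mu$ to the small faces with indices $(i,\dots,i)$, $1\le i\le|\mu|$, and zero to the others.

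Within each box, pair the incoming small faces with the outgoing ones by a rule depending only on the $2m$ fluxes of the box. For a pair with indices $i,i'$, send a unit flow straight to the small cube $(i,\dots,i)$, then to $(i',\dots,i')$ one coordinate at a time, and then straight out. In $X_M$ one incoming face is left over, and its flow ends at its diagonal cube, which we call the *sink*.

Each route has at most $m+2$ straight pieces, and the fixed coordinates of each piece belong to $\{i,i'\}$. At most $2m$ routes in a box have a given index. Hence every small face carries a flux of at most $2m(m+2)$ in absolute value.

*Step 3: from fluxes to a map.* Fix a point $o$ of the unit sphere $\mathbb S^{m-1}$. For each coordinate direction and each possible flux $\mu$, fix a Lipschitz map from the unit $(m-1)$-cube to $\mathbb S^{m-1}$ that equals $o$ on the boundary and has degree $-\mu$. Here flux and orientation both refer to the positive coordinate direction. For $\mu=0$ take the constant map. Place rescaled copies on all the small faces. The degree on the boundary of each small cube then equals its net inflow.

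Hopf's theorem states that maps $\mathbb S^{m-1}\to\mathbb S^{m-1}$ of equal degree are homotopic [15]. For Lipschitz maps the homotopy can be taken Lipschitz, by approximation and projection onto the sphere. We can therefore extend the map over each small cube other than the sink, with values in $\mathbb S^{m-1}$. Over the sink we extend it conically into the unit ball.

By Step 2, the number of possible flux patterns of a small cube is bounded in terms of $m$. Fixing one extension for each pattern gives a $Cs$-Lipschitz map $\tilde h_\omega$ on $[0,1]^m$. Its restriction to a box depends only on the fluxes of that box.

On $\partial[0,1]^m$ this map is independent of $\omega$, has degree one, and equals $o$ outside $[0,1/s]^{m-1}\times\{0\}$. Dilating this small face to the full face is a $Cs$-Lipschitz homotopy to a fixed map of degree one. A further fixed homotopy leads to the radial projection. Use these two homotopies to extend $\tilde h_\omega$ to $[-2,2]^m$, with unit norm on the added region and with value $x/\|x\|$ on the outer boundary. For $2\le\|x\|_\infty\le4$, interpolate between $x/\|x\|$ and $x$. Farther out, put $\tilde h_\omega(x)=x$.

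The resulting map is $Cs$-Lipschitz and has norm at least one outside the interior of the sink. Let $h_\omega$ be its convolution with an even smooth probability kernel of radius $c_1/s$, where $c_1\le1$ is a constant so small that $\|h_\omega-\tilde h_\omega\|\le1/2$. Then i) holds, and $Z_\omega$ lies in the interior of $X_M$.

*Step 4: an exchange.* Independently of $\omega$, choose a uniform pair $i<j$ in $\{1,\dots,M-1\}$. Put

$$\omega'=(X_1,\dots,X_i,\ X_{j+1},\dots,X_M,\ X_{i+1},\dots,X_j),\qquad j'=i+M-j.$$

The map $(\omega,i,j)\mapsto(\omega',i,j')$ is a measure-preserving involution. The two walks have the same legs, except that legs $i,j$ of $\omega$ are replaced by legs $i,j'$ of $\omega'$.

Let $E$ be the closed $c_1/s$-neighborhood of legs $i,j$ of $\omega$ if $\omega$ is regular, and let it be empty otherwise. Define $E'$ in the same way from $(\omega',i,j')$. This gives ii).

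For regular $\omega$, any point is within $c_1/s$ of at most $CB$ legs, and each leg is chosen with probability at most $2/(M-1)$. This gives iii).

Finally, with probability tending to one, both walks are regular and $X_j\ne X_M$. In that case, every box off the four exchanged legs has the same fluxes in both walks, and the two sinks lie in different boxes. This gives iv). ∎

*Proof of Theorem 3:* Put $\lambda=\log n$ and

$$\varepsilon=(n\lambda^{m+3})^{-1/(\kappa+2)},\qquad N=\varepsilon^{-1/\alpha},$$

$$G=\big\lfloor\min\{\varepsilon^{-q/m},N/\lambda^2\}\big\rfloor,\qquad a=\big\lfloor N/(G\lambda)\big\rfloor.$$

Then $a\to\infty$ and $\log a\le C\lambda$. For large $n$,

$$1\le G^m\le\varepsilon^{-\kappa}\le n,\qquad G\varepsilon\le1,\qquad Ga\log a\le CN. \tag{22}$$

With $\rho$ from Lemma 4, we have $G^m/\rho\ge GN^{m-1}/(C\lambda^m)\ge\varepsilon^{-\kappa}/(C\lambda^{m+2})$. Hence

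$$n\varepsilon^2\rho/G^m\le C/\lambda\to0. \tag{23}$$

*The systems.* Let $\chi$ be smooth and nondecreasing on $[0,1]$, zero on $[1/4,3/4]$, with $\chi(0)=-1$ and $\chi(1)=1$. Define $f_0$ componentwise by

$$f_0(u)^{(i)}=24G\varepsilon\,(u^{(i)}-1/2)+\chi(u^{(i)}).$$

Divide $[1/4,3/4]^m$ into $G^m$ equal *regions* with centers $\bar u_c$, and put $\bar v_c=f_0(\bar u_c)$. Let the reference run periodically through the points $\bar v_c$.

Take independent copies $(\omega_c,\omega_c',E_c,E_c')$ from Lemma 4. On region $c$ define

$$f(u)=\bar v_c+\varepsilon h_{\omega_c}\big(24G(u-\bar u_c)\big),$$

and elsewhere put $f=f_0$. We transport the sets of Lemma 4 to region $c$ by the same change of variable.

The function $f-f_0$ is smooth. By i) and (22), its derivatives of order $j\ge0$ are bounded by $C_j\varepsilon N^j$. Since $\varepsilon N^\alpha=1$, its $\alpha$-Hölder norm is bounded. So is that of $f_0$, because $G\varepsilon\le1$.

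The points $\bar v_c$ form a grid of spacing $12\varepsilon$. For $t\le\varepsilon$, they are covered by $G^m\le t^{-q}$ balls of radius $t$. For $\varepsilon<t\le1$, the number of balls needed is at most

$$C(1+G\varepsilon/t)^m\le C(1+\varepsilon^{m-q}t^{-m})\le Ct^{-q}.$$

The sign condition of Remark 1 holds with margin one. Thus A3) and A4) hold with a fixed $L$.

The construction also gives

$$\|f(u)-\bar v_c\|\ge\varepsilon/2\quad\text{for all }u\notin Z_{\omega_c}. \tag{24}$$

In region $c$ this is the definition of $Z_{\omega_c}$. In any other region it follows from i) and the spacing $12\varepsilon$. Outside the regions it follows from the monotonicity of the components of $f_0$.

*The information bound.* Let $\mathbb P_f$ denote the law of $(u_k,z_{k+1})_{k\le n}$ under $f$, and let $\mathbb E$ include the average over the random construction. Let $T_c$ count the inputs in the interior of region $c$, so that $\sum_cT_c\le n$.

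Fix $c$. Let $f'$ be obtained from $f$ by replacing $\omega_c$ with $\omega_c'$, and let $\mathcal A_c$ be the event in iv). Define an auxiliary function $f^\circ$ equal to $f'$ on $E_c$ and to $f$ elsewhere. It need not be continuous. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f^\circ})=\tfrac12\mathbb E_f\sum_{k\le n}\|f(u_k)-f^\circ(u_k)\|^2\le C\varepsilon^2\,\mathbb E_f\#\{k\le n:u_k\in E_c\}.$$

The law $\mathbb P_f$ depends only on the unprimed indices. Conditioning on them and using iii), we see that the right-hand side has mean at most $C\varepsilon^2\rho\,\mathbb ET_c$.

On $\mathcal A_c$, the function $f^\circ$ agrees with $f'$ outside $E_c'$. By ii), the same bound therefore holds for the mean of $1_{\mathcal A_c}\mathrm{KL}(\mathbb P_{f'}\,\|\,\mathbb P_{f^\circ})$. The triangle inequality and the inequalities of Pinsker and Jensen now yield, for the total variation distance,

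$$\mathbb E\big[1_{\mathcal A_c}\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\big]\le C(\varepsilon^2\rho\,\mathbb ET_c)^{1/2}. \tag{25}$$

*The tracking error.* The target $\bar v_c$ is demanded at least $n/(2G^m)$ times. Let $\pi_c$ and $\pi_c'$ be the fractions of these times at which the input lies outside $Z_{\omega_c}$ and outside $Z_{\omega_c'}$, respectively. On $\mathcal A_c$ we have $\pi_c+\pi_c'\ge1$, and so

$$\mathbb E_f\pi_c+\mathbb E_{f'}\pi_c'\ge1-\mathrm{TV}(\mathbb P_f,\mathbb P_{f'}).$$

By ii), iv), and (25), it follows that $2\mathbb E\pi_c\ge\frac12-C(\varepsilon^2\rho\,\mathbb ET_c)^{1/2}$. Using (24) and the concavity of the square root, we obtain

$$\mathbb ER_n\ge\frac{n\varepsilon^2}{8G^m}\sum_c\mathbb E\pi_c\ge\frac{n\varepsilon^2}{16}\Big[\frac12-C\Big(\frac{n\varepsilon^2\rho}{G^m}\Big)^{1/2}\Big].$$

By (23), this is at least $n\varepsilon^2/64$ for large $n$. Some realization of $f$ has expected error at least as large as this average. Since $n\varepsilon^2\ge n^{\kappa/(\kappa+2)}\lambda^{-m-3}$, the theorem is proved. ∎

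*Remark 3:* The reference in Theorem 3 depends on $n$. For $q=m$ and $\alpha<1$, one fixed reference serves for all large $n$: almost every realization of an independent uniform sequence on $[-6,6]^m$ will do. In this case $G=\lfloor1/\varepsilon\rfloor$, so the sign condition of Remark 1 still holds. Also, $n\varepsilon^m$ grows like a power of $n$, because $\kappa\ge m$. By the Chernoff bound and the Borel–Cantelli lemma, for all large $n$ the reference comes within $\varepsilon/4$ of each $\bar v_c$ at least $n/(CG^m)$ times. The proof applies to these times, with $\varepsilon/4$ in place of $\varepsilon/2$ in (24).

## V. Examples

*Example 1:* Let $m=q=1$. By Theorems 2 and 3, the minimax exponent of $R_n$ is $1/3$ for $0<\alpha\le1$, and $1/(2\alpha+1)$ for $\alpha\ge1$. An error per step equal to the minimax error of estimating $f$ would give $1/(2\alpha+1)$ for every $\alpha$.

The first example of [4] has $f(u)=\operatorname{sign}(u)\sqrt{|u|}$ on $[-2,2]$ and $D(z)=1-z/2$, so that $\alpha=1/2$. After rescaling, A3) holds whenever $\sup_k|y_k^*|<1/\sqrt2$. Controller I then gives $R_n=O(n^{1/3}\log^{31}n)$ a.s. The same bound holds if $f$ is replaced by any Hölder function with the same endpoint values, however small its exponent and however often it changes direction. It also holds if the linear block is replaced by the nonminimum phase block $1-2z$.

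*Example 2:* Suppose that the reference is a constant plus $q\le m$ vector sinusoids. Then $\{v_k^*\}$ has the same form and lies in a Lipschitz image of a $q$-dimensional torus, so the covering condition in A4) holds. Let $m=3$ and $\alpha=2$. Theorem 2 gives the exponent $2/5$ for one frequency and $3/7$ for general references. Only the latter corresponds to the rate of identifying $f$. Thus the gain over identification also occurs for smooth nonlinearities.

## VI. Concluding Remarks

For systems satisfying A1)–A3), with the stated preview of the reference, we have shown the following.

i) Asymptotically exact tracking in the mean square sense is achieved along almost every path by a controller that knows only the dimension.

ii) Under A4), the minimax exponent of the accumulated error is $\kappa/(\kappa+2)$. Unknown dynamics, nonminimum phase zeros, and colored noise do not change it.

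iii) Tracking has a better exponent than identification exactly when $\alpha q<m$.

iv) The exponent is attained without knowledge of $q$ or $L$, and without knowledge of $\alpha$ when $\alpha\le1$.

The logarithmic factors have not been optimized, and the controllers are meant to establish the rate rather than to be practical at moderate $n$. The exact logarithmic order, adaptation to unknown $\alpha>1$, and tracking without preview are not settled here.
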